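# Sparse or Euclidean: Which Symmetric Penalties Weight Decay Can Solve

Claude

*Autonomous unpublished manuscript*

## Abstract

Weight decay on the product $U\odot W$ reproduces the $L_1$ penalty. We determine which other symmetric penalties can be obtained from an arbitrary twice differentiable reparametrization, and how many parameters they need. If $m$ parameters induce a permutation- and sign-invariant norm on $\mathbb R^n$, then, up to a universal constant, its unit ball is the convex hull of $\lceil\ln m\rceil$-sparse vectors and one capped Euclidean ball. Conversely, every such ball with sparsity $k$ is induced, up to a universal constant, by $(en/k)^{O(k)}$ parameters with a benign landscape. The same holds for spectral norms, with rank in place of sparsity. For weight tensors of any fixed order, every model of polynomial size can be replaced, at a polylogarithmic loss, by a model of linear size assembled from a finite list of products. For a matrix, the list consists of the $L_1$ penalty, the row and column group penalties, the Frobenius norm and the nuclear norm.

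## 1 Introduction

Statistics offers many nonsmooth norm penalties, each designed for its own kind of structure. Examples include the lasso, SLOPE, the support norms, the exclusive lasso and tensor nuclear norms. Deep learning pipelines mostly use a single penalty, weight decay. Ziyin and Wang (2023) connected the two with *spred*. Writing $V=U\odot W$ or $V=uW$ turns weight decay into the $L_1$ or the group penalty, without creating new bad local minima.

This raises a design question. Given another norm, can one find a reparametrization of reasonable size that turns weight decay into that norm, at least approximately? The space of candidates is large, since a model may share weights, use smooth nonlinearities, and ignore the symmetries of the penalty that it induces.

Our main contribution is an answer for every norm that treats coordinates symmetrically. We attach to the norm an explicit sequence $\Delta_1,\dots,\Delta_n$. No model with $e^k$ parameters approximates the norm to a factor better than a constant times $\Delta_k$, and one explicit model with $(en/k)^{O(k)}$ parameters attains a constant times $\Delta_k$. We then treat matrices and tensors whose indices can be relabeled separately, as the neurons of a layer can. Here *spred* and matrix factorization, applied to slices and added together, account for everything that polynomially many parameters can do, up to logarithmic factors.

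## 2 Related Works

**Redundant Parameterization.** Hoff (2017), Poon and Peyré (2021), and Ziyin and Wang (2023) treat particular penalties. Kolb et al. (2023) collect many more and leave open which regularizers have a smooth surrogate. Dai et al. (2021) ask the design question for linear networks, and realize the support norms with one hidden unit per support. Levin et al. (2022) characterize when a given parametrization preserves stationary points. Our lower bounds cover all twice differentiable models and allow approximation.

**Symmetric Subspaces.** The closest mathematical results describe symmetric sequences in $L_p$ (Johnson et al., 1979) and in noncommutative $L_p$ (Junge and Xu, 2008). For $p>2$, these are equivalent to a maximum of weighted $\ell_p$ and $\ell_2$ norms, with constants that grow with $p$. Junge and Xu also treat operator coefficients and unitary ideals. Taking $p\approx\ln m$ in their work gives essentially the vector case of our Theorem 3. Theorems 1 and 2 have no growing constants, and the family of norms they identify is much larger. Size lower bounds for linear matrix inequalities are also known for exact descriptions of the ball (Kummer, 2015) and for exponentially accurate descriptions of some hyperbolicity cones (Raghavendra et al., 2017).

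**Tools.** We split a random matrix into creation, annihilation and preservation parts, an idea from quantum probability (Hudson and Parthasarathy, 1984). Bandeira et al. (2026) derive matrix concentration inequalities from creation and annihilation operators. Brailovskaya and van Handel (2024) compare random matrices with equal covariance, with errors that carry logarithmic factors. We need a two-sided comparison whose error is a constant times the norm under study. Iterating operator inequalities over tensor indices goes back to Haagerup and Pisier (1993).

Our construction uses exterior powers as in Sanyal et al. (2011), and fermion pair operators as in Yang (1962). The capped ball is familiar from the study of Rademacher sums (Montgomery-Smith, 1990). The link between quadratic maps and matrix inequalities is classical (Ramana and Goldman, 1995), as is the landscape argument in Lemma 2 (Burer and Monteiro, 2003; Bach et al., 2008).

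## 3 Algorithm and Theory

We state the results for vectors and spectral norms, then for tensors, and then give examples. The proofs are in Appendix A.

### 3.1 The Cost of a Symmetric Penalty

A *reparametrization with $m$ parameters* is any map $\phi:\mathbb R^m\to\mathbb R^n$ that is $C^2$ near the origin. Minimizing $L(\phi(\theta))+\kappa\|\theta\|_2^2$ amounts to minimizing $L(V)+\kappa R_\phi(V)$, where
$$R_\phi(V)=\inf\{\|\theta\|_2^2:\phi(\theta)=V\}.$$
We say that $\phi$ *induces a norm $R$ with distortion $D$* if
$$R(V)\le R_\phi(V)\le D\,R(V)\qquad\text{for all $V$ near }0. \tag{1}$$
The function $R_\phi$ need not be convex, homogeneous or symmetric. Our constructions satisfy (1) for all $V$.

We call $\phi$ *benign* if, for every $C^2$ loss $L$ and every $\kappa>0$, it maps each point with zero gradient and positive semidefinite Hessian to a stationary point of $L+\kappa R_\phi$.

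Let $B$ be the unit ball of $R$, and let $N(y)=\max_{V\in B}\langle V,y\rangle$ be the dual norm. The norm is *symmetric* if it is invariant under permutations and sign changes of the coordinates. For $1\le k\le n$, define the capped Euclidean ball
$$\mathcal C_k=\{V:\|V\|_2\le1,\ \|V\|_\infty\le k^{-1/2}\}.$$
Let $r_k$ be the largest $r$ with $r\mathcal C_k\subseteq B$, and put
$$B_k=\operatorname{conv}\big(\{V\in B: V\text{ is $k$-sparse}\}\cup r_k\mathcal C_k\big),\qquad \Delta_k(R)=\min\{\Delta:B\subseteq\Delta B_k\}.$$

There is a convenient dual formula. Let $y^{\rm top}$ keep the $k$ entries of $y$ that are largest in absolute value, and let $h_k(y)=\max_{V\in\mathcal C_k}\langle V,y\rangle$. Then
$$\Delta_k=\max_{y\ne0}\frac{N(y)}{N_k(y)},\qquad N_k(y)=\max\{N(y^{\rm top}),\ r_kh_k(y)\}. \tag{2}$$

By a *spectral norm* we mean a symmetric norm applied to the singular values of an $n\times n$ matrix. Its $\Delta_k$ is that of the underlying symmetric norm.

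**Theorem 1.** *Let $R$ be a symmetric or spectral norm. If a reparametrization with $m$ parameters induces $R$ with distortion $D$, then*
$$\Delta_k(R)\le400\,D\qquad\text{for every }k\in\{1,\dots,n\}\text{ with }k\ge\ln m.$$

A model can therefore favor vectors with about $\ln m$ nonzero entries. Beyond that level it can do only one more thing, which is to favor all sufficiently spread vectors according to their Euclidean length. There is no further restriction.

**Theorem 2.** *Let $R$ be a symmetric or spectral norm and let $1\le k\le n$. A benign quadratic reparametrization with at most $(en/k)^{Ck}$ parameters induces $R$ with distortion $7\Delta_k(R)$, where $C$ is a universal constant.*

For a sequence of such norms with $n\to\infty$, the two theorems give exact criteria.

- Bounded distortion is possible with quasi-polynomially many parameters if and only if $\Delta_k$ is bounded for some polylogarithmic $k$.
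- Bounded distortion is possible with $e^{o(n)}$ parameters if and only if $\Delta_k$ is bounded for some $k=o(n)$.

### 3.2 Matrices and Tensors

Now let $V\in\mathbb R^{n_1\times\dots\times n_d}$. A norm is *index-symmetric* if it is invariant under signed permutations of each of the $d$ indices separately. For matrices, this means that rows and columns can be permuted and negated. The class includes entrywise, row-wise, column-wise and spectral norms, and all their sums.

Split the indices into three possibly empty sets, $\tau=(I,J,H)$. With multi-indices $i,j,h$ for these sets, define
$$(U\star_\tau W)_{ijh}=\sum_t U_{iht}W_{jht},$$
where $t$ takes $\min(\prod_{\ell\in I}n_\ell,\prod_{\ell\in J}n_\ell)$ values. Weight decay on this product penalizes the sum over $h$ of the nuclear norms of the slices $(V_{ijh})_{i,j}$. The dual of that sum is
$$\|Y\|_\tau=\max_h\|(Y_{ijh})_{i,j}\|_{\rm op}.$$
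Up to exchanging $I$ and $J$, there are $(3^d+1)/2$ types. A *sum model* is
$$\phi=\sum_\tau 2c_\tau\,U_\tau\star_\tau W_\tau . \tag{3}$$
It has at most $(3^d+1)\,n_1\cdots n_d$ parameters. The types with $H=\emptyset$ give latent trace norms in the sense of Tomioka and Suzuki (2013).

**Theorem 3.** *Let $R$ be index-symmetric. Suppose that some reparametrization with $m\ge2$ parameters induces $R$ with distortion $D$. Then the sum model with*
$$c_\tau=\min_{Y\neq0}N(Y)/\|Y\|_\tau$$
*is benign and induces $R$ with distortion $2D\,(5\lceil\ln m\rceil)^d$.*

For vectors, the sum model is $aU\odot W+b\,uW'$, the sum of the two forms of *spred*. For matrices it has five terms, and the first four are again forms of *spred*.

| Product | Penalty |
|---|---|
| $U_{ij}W_{ij}$ | $L_1$ |
| $u_iW_{ij}$ | group penalty on rows |
| $u_jW_{ij}$ | group penalty on columns |
| $uW_{ij}$ | Frobenius norm |
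| $\sum_tU_{it}W_{jt}$ | nuclear norm |

> **Algorithm 1** (sum model for an index-symmetric penalty)
>
> **Input:** loss $L$, norm $R$, strength $\kappa$.
>
> Set $c_\tau=\min_{Y\ne0}N(Y)/\|Y\|_\tau$ for each type $\tau$.
>
> Minimize $L\big(\sum_\tau2c_\tau U_\tau\star_\tau W_\tau\big)+\kappa\sum_\tau(\|U_\tau\|_2^2+\|W_\tau\|_2^2)$.
>
> **Output:** $V=\sum_\tau2c_\tau U_\tau\star_\tau W_\tau$.

The next theorem shows that the size in Theorem 2 is optimal in the worst case, and that the power $d$ in Theorem 3 cannot be lowered. The *$s$-support norm* has as its unit ball the convex hull of the $s$-sparse Euclidean unit vectors (Argyriou et al., 2012). It has $\Delta_s=1$.

**Theorem 4.**

1. *For every $D\ge 1$ there is $c>0$ such that, for $1\le s\le cn$, inducing the $s$-support norm with distortion $D$ requires at least $(n/s)^{cs}$ parameters.*
2. *For all $d$ and $s$, some index-symmetric norm of order $d$ is induced exactly with $\ln m\le sd\ln(2s^3)$, while every sum model has distortion at least $s^d$.*

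*Remark on other surrogates.* Replacing weight decay by another smooth penalty does not help if strict saddles are to be kept. Let $\phi$ and $\Omega$ be $C^2$ near $\theta_0\in\mathbb R^m$, vanish there, and satisfy $\Omega\ge R\circ\phi$. Suppose that $\theta_0$ is a strict saddle of $\Omega-\langle y,\phi\rangle$ whenever $N(y)>D$. This says that zero becomes unstable once the gradient exceeds the correct threshold by a factor $D$. By Lemma 1, this hypothesis can replace (1) in Theorem 1, Theorem 3 and part 1 of Theorem 4.

### 3.3 Examples

Write $\mathbf 1_s$ for a vector with $s$ ones and zeros elsewhere. Since $r_k\le N(\mathbf 1_n)/\sqrt n$, Eq. (2) gives
$$\Delta_k\ \ge\ \frac{N(\mathbf 1_s)}{\max\{N(\mathbf 1_k),\ \sqrt{s/n}\,N(\mathbf 1_n)\}}\qquad(k\le s\le n). \tag{4}$$

**Example 1** (SLOPE; Bogdan et al., 2015). Let $R(V)=\sum_iw_i|V|_{(i)}$, with the absolute values in decreasing order and $w_i=\sqrt{\ln(2n/i)}$. Then $N(\mathbf 1_s)=s/R(\mathbf 1_s)\asymp1/w_s$. For $k\le n/8$, put $\Lambda=\ln(2n/k)$ and $s=\lceil n/\Lambda\rceil$ in (4). This gives $\Delta_k\gtrsim\sqrt{\Lambda/\ln\Lambda}$.

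Plain *spred* has distortion $O(\sqrt{\ln n})$ for this norm. Even $\exp(n^{0.99})$ parameters improve on it by at most a factor $O(\sqrt{\ln\ln n})$, and bounded distortion needs $e^{\Omega(n)}$ parameters. A classification with logarithmic losses cannot detect this.

**Example 2** (support norms). For the $s$-support norm and $k\le s$, Eq. (4) gives $\Delta_k\ge\min\{\sqrt{s/k},\sqrt{n/s}\}$. This norm is within a constant factor of $\|V\|_2+\|V\|_1/\sqrt s$, the sparse group lasso penalty of one group. Each summand is induced by *spred*. By Theorem 4, their sum needs $(n/s)^{\Omega(s)}$ parameters for bounded distortion when $s=o(n)$.

**Example 3** (exclusive lasso). On $n\times n$ matrices, let $R(V)=(\sum_i\|V_{i\cdot}\|_1^2)^{1/2}$, so that $N(Y)=(\sum_i\|Y_{i\cdot}\|_\infty^2)^{1/2}$. Testing a single entry shows that every $c_\tau\le1$. Testing one row of ones shows that the Frobenius coefficient is at most $n^{-1/2}$. At the identity matrix, $N=\sqrt n$ while $\max_\tau c_\tau\|Y\|_\tau\le1$. By Theorem 3 and Lemma 2, every reparametrization has $D\gtrsim\sqrt n/\ln^2m$.

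**Example 4** (tensor nuclear norm). Let all $n_\ell=n$, with $d\ge3$ fixed. Here $N$ is the injective norm. A random sign tensor of order $j\ge1$ has Frobenius norm $n^{j/2}$ and, with high probability, injective norm $O_j(\sqrt n)$. Placing a product of two such tensors in one slice shows that $c_\tau\lesssim n^{-(|I|+|J|-2)/2}$. The constant tensor with $N(Y)=1$ has $\|Y\|_\tau=n^{-|H|/2}$. Hence
$$D\gtrsim n^{(d-2)/2}/\ln^dm .$$
Factorizing a single unfolding already gives $D=n^{(d-2)/2}$. At polynomial size, this is optimal up to logarithms.

## 4 Discussion

We have classified, up to a universal constant, the symmetric and spectral norms that weight decay can induce with quasi-polynomial or subexponential redundancy. At polynomial size, and up to logarithms, nothing goes beyond sums of *spred* and matrix factorizations. Adding models is cheap, and it favors solutions that are sparse *plus* low rank. Adding penalties, which asks for two structures at once, can be exponentially expensive.

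These results concern penalties and landscapes, and make no claim about the running time of SGD. They do not cover models that are not twice differentiable at zero, or the nonconvex powers induced by deep products.

One quantitative question remains open. For an individual norm, the exponents in Theorems 1 and 2 differ by a factor $\ln(en/k)$. Theorem 4 closes this gap for the support norms. We do not know whether the factor is needed for the norm whose unit ball is $\mathcal C_k$.

## Appendix A: Proof

An unmarked norm of a matrix or operator is its operator norm. A *pencil* of size $m$ is a linear map $A(y)=\sum_iy_iA_i$ into the symmetric $m\times m$ matrices.

We use two standard facts about a symmetric norm $N$. It is monotone in the absolute values of the entries. It also satisfies Ky Fan dominance: $N(x)\le N(x')$ if, for every $r$, the sum of the $r$ largest absolute entries of $x$ is at most that of $x'$.

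### A.1 Four Lemmas

**Lemma 1.** *Assume (1), or the hypothesis of the remark in Section 3.2. Then there is a pencil of size $m$ with*
$$\|A(y)\|\le N(y)\le D\|A(y)\|\qquad\text{for all }y. \tag{5}$$

*Proof.* Assume (1). Since $R_\phi(0)=0$, continuity gives $\phi(0)=0$. For small $\theta$ we have $R(\phi(\theta))\le\|\theta\|_2^2$, so $\phi$ has no linear term. Define $A$ by
$$\langle y,\phi(\theta)\rangle=\theta^TA(y)\theta+o(\|\theta\|_2^2).$$
The same inequality gives $\|A(y)\|\le N(y)$.

Choose $V$ with $R(V)=1$ and $\langle y,V\rangle=N(y)$. As $t\downarrow0$, there are $\theta_t$ with $\phi(\theta_t)=tV$ and $\|\theta_t\|_2^2\le(D+o(1))t$. Thus $tN(y)\le(D\|A(y)\|+o(1))t$, which proves (5).

In the setting of the remark, $\Omega\ge R\circ\phi\ge0$ forces the first derivatives of $\Omega$ and $\phi$ to vanish at $\theta_0$. Let $K$ and $\tilde A(y)$ be the Hessians there of $\Omega$ and $\langle y,\phi\rangle$. Then $\pm\tilde A(y)\preceq N(y)K$. Hence $\tilde A(y)=K^{1/2}A(y)K^{1/2}$ for a pencil supported on the range of $K$, with $\|A(y)\|\le N(y)$. If $\|A(y)\|\le1$, then $K-\tilde A(y)\succeq0$, so $N(y)\le D$. Homogeneity gives (5). $\square$

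**Lemma 2.** *Each of the following maps is benign, and its $R_\phi$ is the norm $M^*$ dual to $M$.*

*(a) The map $\phi(U)=(\operatorname{tr}U^TA_iU)_i$ on square matrices $U$, when $M(y)=\lambda_{\max}(A(y))$ is a norm.*

*(b) The sum model (3) with positive coefficients, with $M(Y)=\max_\tau c_\tau\|Y\|_\tau$.*

*Proof.* In (a), the image of the unit ball is a linear image of $\{X\succeq0:\operatorname{tr}X\le1\}$. It is compact and convex, with support function $M$. In (b), the minimum of $\|U\|_2^2+\|W\|_2^2$ subject to $UW^T=V$ is twice the nuclear norm of $V$. The dual of an infimal convolution of norms is the maximum of their duals. So $R_\phi=M^*$ in both cases.

Let $\theta$ have zero gradient and positive semidefinite Hessian. Put $V=\phi(\theta)$ and $g=\nabla L(V)$. Since $\phi$ is quadratic, Euler's identity gives
$$\langle-g,V\rangle=\kappa\|\theta\|_2^2\ge\kappa M^*(V).$$
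It therefore suffices to prove $M(-g)\le\kappa$, since then $-g\in\kappa\,\partial M^*(V)$.

In (a), let $S=\kappa I+A(g)$. Stationarity gives $SU=0$. If $U$ is invertible, then $S=0$. Otherwise take a unit vector $c\in\ker U$. A perturbation $txc^T$ leaves $V$ unchanged to first order and changes the objective by $t^2x^TSx+o(t^2)$. In either case $S\succeq0$, as required.

In (b), consider one slice $(U,W)$ of one type, and let $G$ be the matching slice of $c_\tau g$. Stationarity gives $GW=-\kappa U$ and $G^TU=-\kappa W$. Thus $U^TU=W^TW$, and the columns of $U$ and $W$ lie in the singular spaces of $G$ for the value $\kappa$. Suppose that $G$ has a larger singular value, with unit singular vectors $x,x'$. Then $U$ and $W$ have a common unit kernel vector $c$. The direction $(xc^T,-x'c^T)$ has negative curvature, a contradiction. $\square$

The next lemma is the main tool. Let $\omega_1,\dots,\omega_n$ be independent random variables with finite ranges. Give vector-valued functions of $\omega$ the norm $\|u\|^2=\mathbb E\|u(\omega)\|_2^2$. Let $E_i$ average over $\omega_i$, and let $Q_i=1-E_i$. Every $u$ has an orthogonal decomposition
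$$u=\sum_{S\subseteq[n]}u_S,\qquad u_S=\prod_{i\in S}Q_i\prod_{i\notin S}E_i\,u .$$
We call $|S|$ the *degree* of $u_S$. For an operator $T$, let $[T]_k$ be its compression to the functions of degree at most $k$.

Let $X=\sum_iX_i(\omega_i)$ be a sum of centered random matrices, possibly rectangular, acting on functions by multiplication. Since $E_iX_iE_i=0$, we have $X=X^++X^-+X^0$, where
$$X^+=\sum_iQ_iX_iE_i,\qquad X^-=\sum_iE_iX_iQ_i,\qquad X^0=\sum_iQ_iX_iQ_i .$$
These operators raise the degree by one, lower it by one, and preserve it. The operator $X^-$ is the adjoint of $(X^T)^+$.

**Lemma 3.** *Let $k\ge1$.*

*(a) If $X$ is symmetric of size $m$, then $\mathbb E\|X(\omega)\|\le m^{1/(2k)}\|[X]_k\|$.*

*(b) $\|[X^0]_k\|\le\max_{|S|\le k}\max_\omega\|\sum_{i\in S}X_i(\omega_i)\|$.*

*(c) $\|[X^+]_k\|\le\sqrt k\,\|\sum_i\mathbb EX_i^TX_i\|^{1/2}$.*

*(d) $\|[X^+]_k\|\le\|[X]_k\|$.*

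*(e) Let $X_i=\xi_i(\omega_i)A_i$, where the scalars $\xi_i$ are centered and have a common variance $\sigma^2$. Then $\|[X^+]_k\|=\sigma\gamma_k$, where $\gamma_k$ depends only on $A$ and $k$. Moreover, $\gamma_k\le\max_{\epsilon\in\{\pm1\}^n}\|A(\epsilon)\|$.*

*Proof.* (a) Regard the basis vectors $e_a\in\mathbb R^m$ as constant functions. The function $X^je_a$ has degree at most $j$, so $X^ke_a=[X]_k^ke_a$. Therefore
$$\mathbb E\|X(\omega)\|^{2k}\le\mathbb E\operatorname{tr}X(\omega)^{2k}=\sum_{a=1}^m\|X^ke_a\|^2\le m\|[X]_k\|^{2k}. \tag{6}$$

(b) The operator $X^0$ preserves the component indexed by each $S$. On that component, it is a compression of multiplication by $\sum_{i\in S}X_i$.

(c) We have $(X^+u)_S=\sum_{i\in S}X_iu_{S\setminus i}$, and $u_{S\setminus i}$ is independent of $\omega_i$. By Cauchy–Schwarz,
$$\|[X^+]_ku\|^2\le k\sum_S\sum_{i\notin S}\mathbb E\,u_S^T(\mathbb EX_i^TX_i)u_S\le k\Big\|\sum_i\mathbb EX_i^TX_i\Big\|\,\|u\|^2 .$$

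(d) The norm of $[X^+]_k$ is the largest norm of its blocks from degree $j$ to degree $j+1$. Each of these is also a block of $[X]_k$.

(e) Let $\Gamma$ be the block matrix indexed by sets of size at most $k$, with $\Gamma_{S\cup i,S}=A_i$ for $i\notin S$ and all other blocks zero. Put $\gamma_k=\|\Gamma\|$. We may assume $\sigma>0$.

For each $i$, choose an orthonormal basis of the functions of $\omega_i$ that begins with $1$ and $\xi_i/\sigma$. The operator $Q_i\xi_iE_i$ sends the first basis vector to $\sigma$ times the second, and kills all the others. In the product basis, $X^+$ therefore preserves the positions and labels of all basis vectors beyond the second. So $[X^+]_k$ is block diagonal. Each block is a submatrix of $\sigma\Gamma$, and the block with no such positions is $\sigma\Gamma$ itself.

The bound on $\gamma_k$ follows from (d), applied to random signs. $\square$

A *sampling matrix* is the random $n\times n$ matrix $G_{ia}=\epsilon_i\mathbb 1[\pi_i=a]$. Here the $\epsilon_i$ are uniform signs, the $\pi_i$ are uniform on $[n]$, and all are independent. We apply Lemma 3 with $\omega_i=(\epsilon_i,\pi_i)$.

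**Lemma 4.** *Let $N$ be index-symmetric, and let $GY$ be obtained by applying an independent sampling matrix to each index of $Y$. Then $\mathbb EN(GY)\ge(1-1/e)^dN(Y)$.*

*Proof.* Setting slices to zero does not increase $N$, by averaging over signs. Let $S_\ell$ be the set of values drawn for index $\ell$, and let $Y_S$ be $Y$ with the entries outside $S_1\times\dots\times S_d$ set to zero. Keeping one copy of each drawn value gives $N(GY)\ge N(Y_S)$. Also,
$$\mathbb EY_S=\prod_\ell\big(1-(1-1/n_\ell)^{n_\ell}\big)\,Y.$$
Jensen's inequality finishes the proof. $\square$

### A.2 Proof of Theorem 1

Take the pencil from Lemma 1. For a spectral norm, restrict it to diagonal matrices. By von Neumann's duality for unitarily invariant norms, we then have (5) for the underlying symmetric norm on $\mathbb R^n$.

Put $b=\gamma_k/\sqrt n$. For any vector $x$, the entries of $Gx$ are independent and centered, with variance $\|x\|_2^2/n$. By Lemma 3(e), the random matrix $X=A(Gx)$ satisfies
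$$\|[X^+]_k\|=\|[X^-]_k\|=b\|x\|_2 . \tag{7}$$
We use this identity twice, once in each direction.

Fix $y$. We may assume $y_1\ge\dots\ge y_n\ge0$. Let $z=y-y^{\rm top}$, and let $\bar y$ be the mean of $y_1,\dots,y_k$. Then
$$\max\{\sqrt k\,\bar y,\ \|z\|_2\}\le h_k(y)\le\sqrt k\,\bar y+\|z\|_2 . \tag{8}$$
The upper bound is immediate, and testing $\mathbf 1_k/\sqrt k$ gives $h_k(y)\ge\sqrt k\,\bar y$. If $\|z\|_2>\sqrt k\,\bar y$, then $z/\|z\|_2\in\mathcal C_k$, which gives the remaining bound.

**Step 1: the tail contributes at most a Euclidean term and a sparse term.** Take $X=A(Gz)$. The entries of $Gz$ are at most $y_k$ in absolute value. So Lemma 3(b) and (5) give
$$\|[X^0]_k\|\le y_kN(\mathbf 1_k)\le N(y^{\rm top}).$$
Now combine Lemma 4, Eq. (5), Lemma 3(a) and Eq. (7). Since $m^{1/(2k)}\le\sqrt e$ and $\sqrt e/(1-1/e)<3$, we get
$$N(z)\le3D\big(2b\|z\|_2+N(y^{\rm top})\big). \tag{9}$$

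**Step 2: the same Euclidean term is present in $N$.** Let $x=\bar y\mathbf 1_k+z$. This vector is an average of permutations of $y$, so $N(x)\le N(y)$. We claim that
$$b\|x\|_2\le37\,N(x). \tag{10}$$

Let $K_j=\#\{i:\pi_i\le j\}$ and $Z=\max_{k\le j\le n}K_j/j$. Note that $Z\ge1$. For $t\ge0$, the number $j(t)$ of entries of $x$ exceeding $t$ is either zero or at least $k$. The number of entries of $|Gx|$ exceeding $t$ is thus $K_{j(t)}\le Zj(t)$. The sum of the $r$ largest entries of $x$ equals $\int_0^\infty\min\{r,j(t)\}\,dt$, and likewise for $|Gx|$. Ky Fan dominance now gives
$$N(Gx)\le Z\,N(x).$$

Take $X=A(Gx)$. The operator $[X]_k$ is self-adjoint. By (7), Lemma 3(d) and (5),
$$b\|x\|_2\le\|[X]_k\|\le N(x)\,\sup_u\mathbb E\big[Z\,\|u(\omega)\|_2^2\big], \tag{11}$$
where $u$ ranges over the functions of norm one and degree at most $k$.

For $k\le j\le n$, the variable $K_j-j$ is a sum of independent centered terms, each bounded by one, with total variance at most $j$. The function $(K_j-j)u$ has degree at most $k+1$. Lemma 3(b) and (c), applied at degree $k+1$, give
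$$\mathbb E\big[|K_j-j|\,\|u(\omega)\|_2^2\big]\le\|(K_j-j)u\|\le2\sqrt{(k+1)j}+k+1\le5\sqrt{kj}.$$
Rounding $j$ up to the next number of the form $2^lk$, or to $n$, shows that
$$Z\le2+2\sum_{l\ge0:\ 2^lk<n}\frac{|K_{2^lk}-2^lk|}{2^lk}.$$
The supremum in (11) is therefore at most $2+10\sum_{l\ge0}2^{-l/2}<37$. This proves (10).

**Step 3: conclusion.** By (8), $h_k(y)\le\sqrt2\|x\|_2$. Thus (10) gives $b\,h_k(y)\le53N(y)$ for every $y$, which means that $b\le53r_k$. By (8) again, $b\|z\|_2\le53N_k(y)$. Substituting in (9),
$$N(y)\le N(y^{\rm top})+N(z)\le(1+321D)\,N_k(y)\le400D\,N_k(y).\qquad\square$$

### A.3 Proof of Theorem 2

We construct a pencil $A$ on $n\times n$ matrices such that $M(Y)=\lambda_{\max}(A(Y))$ is a norm and
$$\tfrac17N_k(y)\le M(Y)\le N_k(y), \tag{12}$$
where $y$ is the decreasing vector of singular values of $Y$. For a symmetric norm on vectors, we restrict this pencil to diagonal matrices. In both cases $M\le N\le7\Delta_kM$, and Lemma 2(a) gives the reparametrization. Its number of parameters is the square of the size of $A$.

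A direct sum of pencils takes the maximum of their top eigenvalues. A Kronecker sum $A\otimes I+I\otimes A'$ adds them. The dilation $\begin{pmatrix}0&P\\P^T&0\end{pmatrix}$ has top eigenvalue $\|P\|$.

**The sparse term.** The dilation of $Y$ has eigenvalues $\pm y_i$. Its action as a derivation on $\bigwedge^j\mathbb R^{2n}$ is a pencil of size $\binom{2n}j$ with top eigenvalue $y_1+\dots+y_j$.

Take a $\frac12$-net $\mathcal W$ of $B\cap\mathbb R^k$ in the norm $R$, with at most $5^k$ points. Replace each $w\in\mathcal W$ by its absolute values in decreasing order. Then
$$\tfrac12N(y^{\rm top})\le\max_{w\in\mathcal W}\langle w,y\rangle\le N(y^{\rm top}).$$

Let $\mathcal J$ consist of $k$ and the powers of two below $k$. For $i\le k$, set $\tilde w_i=w_j$, where $j$ is the smallest element of $\mathcal J$ with $j\ge i$. Since $j\le2i-1$,
$$\langle w,y\rangle\ge\langle\tilde w,y\rangle\ge\sum_{i:\ 2i-1\le k}w_{2i-1}y_{2i-1}\ge\tfrac12\langle w,y\rangle .$$
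The quantity $\langle\tilde w,y\rangle$ is a nonnegative combination of the sums $y_1+\dots+y_j$ for $j\in\mathcal J$. Take a Kronecker sum over $\mathcal J$, and then a direct sum over $\mathcal W$. The resulting pencil has top eigenvalue between $\frac14N(y^{\rm top})$ and $N(y^{\rm top})$. Its size is at most
$$5^k\prod_{j\in\mathcal J}(2en/j)^j=(en/k)^{O(k)}.$$

**The Euclidean term.** The space $\bigoplus_{j=0}^k\bigwedge^j\mathbb R^n\otimes\bigwedge^j\mathbb R^n$ has dimension at most $(en/k)^{2k}$. On its levels $j<k$, define
$$P(Y)(\alpha\otimes\beta)=\sum_{a,a'}Y_{aa'}\,(e_a\wedge\alpha)\otimes(e_{a'}\wedge\beta),$$
and let $P(Y)$ vanish on level $k$. Multiplying $Y$ on either side by an orthogonal matrix conjugates $P(Y)$ by an orthogonal matrix. So we may assume $Y=\operatorname{diag}(y)$, and then
$$P(e_S\otimes e_T)=\sum_{i\notin S\cup T}\pm\,y_i\,e_{S\cup i}\otimes e_{T\cup i}.$$
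All the signs are positive when $S=T$.

The triangle inequality gives $\|P\|\le\|y\|_1$. Each output coordinate receives at most $k$ terms, so Cauchy–Schwarz gives $\|P\|\le\sqrt k\|y\|_2$. Apply the first bound to $y^{\rm top}$ and the second to the remainder. By (8),
$$\|P(Y)\|\le2\sqrt k\,h_k(y).$$

For the reverse bound, choose a nonnegative $V\in\mathcal C_k$ with $\langle V,y\rangle=h_k(y)$. Let $\mathbf S$ contain each $i$ independently with probability $q_i=kV_i^2/4\le\frac14$. Since $\mathbb E|\mathbf S|\le k/4$, we have $\Pr(|\mathbf S|\ge k)\le\frac14$. The vector
$$u=\sum_{|S|\le k}\sqrt{\Pr(\mathbf S=S)}\;e_S\otimes e_S$$
has norm at most one, and
$$\langle u,Pu\rangle=\sum_iy_i\sqrt{q_i(1-q_i)}\,\Pr\big(|\mathbf S\setminus i|<k\big)\ge\frac{3\sqrt3}{16}\sqrt k\,h_k(y).$$
Hence the dilation of $r_kP(Y)/(2\sqrt k)$ has top eigenvalue between $\frac17r_kh_k(y)$ and $r_kh_k(y)$.

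The direct sum of the two pencils satisfies (12) and has size $(en/k)^{O(k)}$. Its top eigenvalue is a maximum of seminorms and is positive for $Y\ne0$, so it is a norm. $\square$

### A.4 Proof of Theorem 3

Let $k=\lceil\ln m\rceil$. We first prove an inequality for one index of size $n$. Split multiplication by an entry of a sampling matrix as $G_{ia}=G_{ia}^++G_{ia}^-+G_{ia}^0$, and define
$$F^+_{ia}=n^{-1/2}\,e_i\otimes e_a,\qquad F^-_{ia}=(F^+_{ia})^T,\qquad F^0_{ia}=e_ie_i^T\otimes e_ae_a^T .$$

**Lemma 5.** *For any matrices $Z_{ia}$ of a common shape and any $\bullet\in\{+,-,0\}$,*
$$\frac1k\Big\|\sum_{i,a}Z_{ia}\otimes[G^\bullet_{ia}]_k\Big\|\le\Big\|\sum_{i,a}Z_{ia}\otimes F^\bullet_{ia}\Big\|\le\max_g\Big\|\sum_{i,a}g_{ia}Z_{ia}\Big\|,$$
*where $g$ ranges over the signed permutation matrices.*

*Proof.* In the three cases, the middle term equals
$$\Big\|\frac1n\sum Z_{ia}^TZ_{ia}\Big\|^{1/2},\qquad\Big\|\frac1n\sum Z_{ia}Z_{ia}^T\Big\|^{1/2},\qquad\max_{i,a}\|Z_{ia}\| .$$
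The left inequality follows from Lemma 3(b) and (c), applied to $X_i=\epsilon_iZ_{i\pi_i}$ and to its transpose.

For a uniformly random $g$, we have $\mathbb Eg_{ia}g_{i'a'}=\delta_{ii'}\delta_{aa'}/n$. Averaging the two Gram matrices of $\sum g_{ia}Z_{ia}$ proves the right inequality for $+$ and $-$. For $0$, choose $g$ with $g_{ia}=1$ and average over the signs of its other rows. $\square$

Now take the pencil from Lemma 1 and fix a tensor $Y$. With independent sampling matrices $G^{(1)},\dots,G^{(d)}$, let
$$X=A(GY)=\sum_{\mathbf i,\mathbf a}Y_{\mathbf a}A_{\mathbf i}\prod_{\ell=1}^dG^{(\ell)}_{i_\ell a_\ell}.$$
Let $T$ be the compression of multiplication by $X$ to the functions of degree at most $k$ in each of the $d$ families of variables. One multiplication raises each degree by at most one. The argument for (6) therefore gives $\mathbb E\|X(\omega)\|\le\sqrt e\,\|T\|$. With Lemma 4 and (5), this yields
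$$N(Y)\le D\sqrt e\,(1-1/e)^{-d}\,\|T\|. \tag{13}$$

Expand $T$ into the $3^d$ terms
$$T_\tau=\sum_{\mathbf i,\mathbf a}Y_{\mathbf a}A_{\mathbf i}\otimes\bigotimes_\ell\big[(G^{(\ell)}_{i_\ell a_\ell})^{\tau_\ell}\big]_k,\qquad\tau\in\{+,-,0\}^d .$$
Identify $\tau$ with the type $(I,J,H)$ formed by the positions of $+$, $-$ and $0$. Let $K_\tau$ be the same sum with each bracket replaced by $F^{\tau_\ell}_{i_\ell a_\ell}$. Apply Lemma 5 to one index at a time, absorbing all other tensor factors into the coefficients. We obtain
$$k^{-d}\|T_\tau\|\le\|K_\tau\|\le\max_{g_1,\dots,g_d}\big\|A\big((g_1\otimes\dots\otimes g_d)Y\big)\big\|\le N(Y).$$

Each $F^\bullet_{ia}$ is the Kronecker product of a factor depending on $i$ and a factor depending on $a$. After reordering factors, $K_\tau$ is thus the Kronecker product of two matrices. The first does not depend on $Y$. The second is block diagonal, with the slices $(Y_{ijh})_{i,j}$ as its blocks. Hence $\|K_\tau\|=a_\tau\|Y\|_\tau$ for a constant $a_\tau$ independent of $Y$.

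Since $\|K_\tau\|\le N(Y)$ for every $Y$, we have $a_\tau\le c_\tau$. Substituting in (13) gives
$$\max_\tau c_\tau\|Y\|_\tau\le N(Y)\le2D(5k)^d\max_\tau c_\tau\|Y\|_\tau .$$
Duality and Lemma 2(b) finish the proof. $\square$

### A.5 Proof of Theorem 4

**Part 1.** Here $N(y)$ is the Euclidean norm of the $s$ largest absolute entries of $y$. Take the pencil from Lemma 1. It is injective, so $m^2\ge n$. This settles the case $s<144D^2$ when $c$ is small enough.

Otherwise let $j=\lfloor s/(144D^2)\rfloor\ge1$ and $\rho=\sqrt{s/n}$. Choose $c$ so that $\rho\le1/(12D)$. Let $X=A(G\mathbf 1_s)$. Lemma 4 and (5) give
$$\mathbb E\|X(\omega)\|\ge\sqrt s/(2D).$$
By Lemma 3(e) with $k=n$, we have $\|X^\pm\|\le\rho N(\mathbf 1_n)=\rho\sqrt s$. By Lemma 3(b), $\|X^0\|\le\sqrt s$ and $\|[X^0]_j\|\le\sqrt j\le\sqrt s/(12D)$.

Put $p=\lfloor j\ln(1/\rho)/\ln(12D)\rfloor\ge1$, and expand $X^pe_a$ into $3^p$ words in $X^+,X^-,X^0$.

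- A word with at most $j$ letters $X^+$ stays in degree at most $j$. Its contribution has norm at most $s^{p/2}(12D)^{-p}$.
- Any other word contributes at most $s^{p/2}\rho^j\le s^{p/2}(12D)^{-p}$.

The first two relations in (6), with $p$ in place of $k$, now give
$$(2D)^{-p}\le\sqrt m\,3^p(12D)^{-p}.$$
Hence $m\ge4^p\ge(n/s)^{cs}$ for a sufficiently small $c=c(D)$.

**Part 2.** Let all $n_\ell=s^3$. Let $\mathcal A$ be the set of tensors $x_1\otimes\dots\otimes x_d$ in which each $x_\ell$ has exactly $s$ nonzero entries, all equal to $\pm1$. Let $R$ have unit ball $\operatorname{conv}\mathcal A$. The map $\phi(\theta)=\sum_{x\in\mathcal A}\theta_x^2\,x$ induces $R$ exactly, with $m\le(2s^3)^{sd}$.

Consider any sum model with $R\le R_\phi$, whose coefficients we may take nonnegative. Then $c_\tau\|Y\|_\tau\le N(Y)$ for all $\tau$ and $Y$. Put $t=|I|+|J|$. Test the tensor product with the all-ones vector at the indices in $I\cup J$ and $e_1$ at those in $H$. It has $N(Y)=s^t$ and $\|Y\|_\tau=s^{3t/2}$, so $c_\tau\le s^{-t/2}$.

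For $Y=\mathbf 1_s^{\otimes d}$, we have $\|Y\|_\tau=s^{t/2}$. Thus $\max_\tau c_\tau\|Y\|_\tau\le1$, while $N(Y)=s^d$. The distortion is at least $s^d$. $\square$
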